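# A Study on the Total Cost of Truncation Criteria in Newton-CG Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—A truncated Newton method usually stops its inner Conjugate Gradient (CG) procedure by watching either the residual norms or the values of the quadratic model. CG solves a system with condition number $\kappa$ in about $\sqrt\kappa$ steps. We ask which stopping criteria pass this speed on to the whole method, for strongly convex functions whose Hessians are within a factor $\chi$ of one another. The first contribution is an impossibility theorem. Take any deterministic, scale-invariant criterion that has no memory of earlier Newton iterations and reads only one of the two sequences. For every $\chi>1$, either its cost has no dimension-free bound, or it needs $\Omega(\kappa\log(1/\epsilon))$ CG steps in the worst case. For the quadratic criterion recommended for linear classification, this happens on an SVM with four features. The second contribution is a memoryless criterion that reads both sequences and needs only $O(\sqrt\kappa\log(1/\epsilon))$ steps. Its constant forcing term depends on $\chi$ but not on $\kappa$. The third contribution is a variant that stores one number and requires no problem parameter. It needs $O(\chi^2\kappa^{1/(2+p)}\log(1/\epsilon))$ steps when the Hessian eigenvalues decay like $i^{-p}$. These exponents of $\kappa$ are optimal. All results assume exact arithmetic.**

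***Index Terms*—Truncated Newton, Conjugate gradient, Truncation criteria, Worst-case complexity, Linear classification.**

## I. Introduction

A linear classifier with training data $(y_i,x_i)\in\{\pm1\}\times\mathbb R^n$ is commonly obtained from

$$\min_w\ f(w)=\frac12w^Tw+C\sum\nolimits_{i=1}^l\xi(y_iw^Tx_i),\tag{1}$$

where $\xi(t)=\log(1+e^{-t})$ gives logistic regression and $\xi(t)=\max(0,1-t)^2$ gives the l2-loss Support Vector Machine (SVM). In the truncated Newton method with an inner CG procedure (TNCG), each CG step requires a pass over the data. The total number of CG steps therefore determines the running time.

Galli and Lin [1] showed experimentally that this number depends strongly on the inner stopping criterion. They compared the residual criterion of [2] with the quadratic criterion of [3] and recommended the latter, which was adopted in LIBLINEAR. Their convergence theory counts outer iterations and gives the two criteria the same guarantees. It leaves open what a criterion must observe to keep the total number of CG steps small.

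We answer this question for strongly convex functions whose curvature varies by a bounded factor $\chi$. Call a criterion *stationary* if it is deterministic, scale-invariant and has no memory of earlier outer iterations. Both criteria above are stationary when the forcing term is constant.

The first contribution is that neither kind of information is enough. A stationary criterion that reads only residual norms, or only model values, either has no dimension-free cost bound or is in the worst case as slow in $\kappa$ as gradient descent. This holds whatever formula it uses, and for every $\chi>1$ (Theorem 1). The setting recommended in [1] is this slow on a small l2-loss SVM (Theorem 2).

The second contribution is that the two kinds together are enough. We give a stationary criterion, costing a few scalar operations per CG step, with total cost $O(\sqrt\kappa\log(1/\epsilon))$. Its forcing term must be small in terms of $\chi$, but is independent of $\kappa$ (Theorem 3). A single accepted direction may capture an arbitrarily small part of the best model decrease, so the proof accounts for progress over the whole run.

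The third contribution removes the need to know $\chi$ by carrying one number between outer iterations. The resulting method also adapts to the spectrum (Theorem 4). For (1) it uses $O(\chi^2(1+C\|X\|_F^2)^{1/3}\log(1/\epsilon))$ CG steps, where $X$ is the data matrix.

Section II discusses earlier work and Section III fixes the setting. Section IV gives the lower bounds and Section V the new criteria. Section VI treats linear classification and preconditioning, and Section VII concludes. One construction is deferred to the Appendix.

## II. Related Works

The classical theory [2] gives linear convergence for a constant forcing term, but in a neighborhood that depends on the conditioning. Analyses that obtain a $\sqrt\kappa$ dependence more widely, such as [4] and [5], require a relative residual of order $\kappa^{-1/2}$. They therefore need a bound on $\kappa$. Lim and Roosta [6] evaluate $f$ inside the inner loop and obtain $O(\kappa\log(1/\epsilon))$ operations. Their result covers smooth strongly convex functions with no restriction on $\chi$. Our assumption on $\chi$ is the Hessian stability of Karimireddy, Stich and Jaggi [7], whose inexact method is assumed to attain a fixed fraction of the best model decrease. We make no such assumption.

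The closest ancestor of our criterion is the CG error bound of Meurant and Tichý [8]. It requires a lower bound on the spectrum, and they propose replacing that bound by an estimate of the smallest Ritz value. We use the curvature along the current CG iterate instead. The result is no longer an error bound. What is new, to our knowledge, is that stopping on it still gives the optimal total cost, and that no stationary criterion of either usual type does.

Several tools are borrowed. The CG identities and the possibility of prescribing a CG run go back to [9]; see also [10]. Our slow orbits build on the two-step cycles of Akaike [11] and Forsythe [12]. Large eigenvalues are treated as in [13]. Maintaining a decreasing estimate of the strong convexity constant, as Theorem 4 does, is familiar from adaptive restarts [14].

## III. The TNCG and Its Truncation Criteria

### A. Algorithm and Assumptions

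At the iterate $w_k$, let $g_k=\nabla f(w_k)$ and let $H_k$ be the Hessian, a generalized Hessian or an approximation of one. CG is applied from $s=0$ to

$$Q(s)=g_k^Ts+\tfrac12s^TH_ks.\tag{2}$$

Fix $\gamma\in(0,\frac12)$ and $\delta\in(0,1)$. The step size along the resulting direction $s_k$ is the largest $\omega_k\in\{1,\delta,\delta^2,\dots\}$ with

$$f(w_k+\omega_ks_k)\le f(w_k)+\gamma\omega_kg_k^Ts_k.\tag{3}$$

**Algorithm 1 (TNCG).** Given $w_1$, repeat for $k=1,2,\dots$ while $g_k\neq0$:

1. Run CG on (2) until the truncation criterion holds or the residual vanishes. Call the result $s_k$.
2. Find $\omega_k$ from (3) and set $w_{k+1}=w_k+\omega_ks_k$.

Let $F_k=f(w_k)-\min f$. For $\epsilon\in(0,1)$, let $N(\epsilon)$ be the total number of CG steps in the iterations with $F_k>\epsilon F_1$. In $O(\cdot)$ statements we take $\epsilon\le\frac12$.

**Assumption 1.** *The function $f$ is convex and continuously differentiable, and is $\mu$-strongly convex on $\mathcal L=\{w:f(w)\le f(w_1)\}$. Each $H_k$ is symmetric with $H_k\succeq\mu I$. There is $\chi\ge1$ such that, whenever $w_k+d\in\mathcal L$,*

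$$\frac1{2\chi}d^TH_kd\le f(w_k+d)-f(w_k)-g_k^Td\le\frac\chi2d^TH_kd.\tag{4}$$

With exact Hessians, (4) holds if $\nabla^2f(v)\preceq\chi\nabla^2f(w)$ for all $v,w\in\mathcal L$. In general it does not require second derivatives.

**Assumption 2.** *For some $\kappa\ge1$ and $p\ge0$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of every $H_k$ satisfy $\lambda_i\le\mu(1+\kappa i^{-p})$.*

The usual bound $H_k\preceq\kappa\mu I$ gives the case $p=0$.

### B. Stationary Criteria

Within one outer iteration we omit $k$. The CG iterate $s^j$ minimizes $Q$ over $\mathcal K_j=\operatorname{span}\{g,\dots,H^{j-1}g\}$. Write $Q_j=Q(s^j)$ and $r_j=-g-Hs^j$. Then $r_0,\dots,r_{j-1}$ are an orthogonal basis of $\mathcal K_j$, we have $r_j\perp\mathcal K_j$, and

$$P_j:=-2Q_j=-g^Ts^j=(s^j)^THs^j$$

increases strictly with $j$ [9].

The two criteria compared in [1] stop when one of the ratios

$$\text{residual: }\ \frac{\|r_j\|}{\|r_0\|},\qquad\text{quadratic: }\ \frac{j(Q_j-Q_{j-1})}{Q_j}\tag{5}$$

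is at most a forcing term $\eta_k<1$. This term is either constant or given by

$$\eta_k=\min\{c_1,\ c_2\|g_k\|^{c_3}\}.\tag{6}$$

Put $m_i=\|r_i\|^{-2}$ and $\ell_i=P_i-P_{i-1}$. If $r_j\ne0$, the *record* at step $j\ge1$ is the pair of positive vectors $m=(m_0,\dots,m_j)$ and $\ell=(\ell_1,\dots,\ell_j)$, each taken up to a positive factor.

A criterion is *stationary* if its decision is a function of the record. It is of *residual type* if the decision depends only on $m$, and of *quadratic type* if it depends only on $\ell$. No regularity of this function is assumed.

## IV. Limits of Residual and Quadratic Criteria

### A. Prescribing a CG Run

**Lemma 1.** *Let $m_0,\dots,m_j$ and $\ell_1,\dots,\ell_{j+1}$ be positive. For $x=(x_0,\dots,x_j)$ write $v_i=x_i/\sqrt{m_i}$ and $v_{j+1}=0$. Define $H$ and $g$ by*

$$x^THx=\sum_{i=1}^{j+1}\frac{(v_{i-1}-v_i)^2}{\ell_i},\qquad -g=\frac{e_0}{\sqrt{m_0}}.\tag{7}$$

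*Then $r_i=e_i/\sqrt{m_i}$ for $i\le j$, and $P_i=\ell_1+\dots+\ell_i$ for $i\le j+1$. The iterate $s^i$ has $v_t=\ell_{t+1}+\dots+\ell_i$ for $t<i$, and $v_t=0$ otherwise.*

*Proof.* The matrix $H$ is positive definite, tridiagonal and irreducible, so $\mathcal K_i=\operatorname{span}\{e_0,\dots,e_{i-1}\}$. The stated vector lies in $\mathcal K_i$ and satisfies $x^THs^i=v_0-v_i$ for every $x$. Hence $r_i^Tx=v_i$, which vanishes on $\mathcal K_i$. So the vector is the CG iterate, and the formulas follow. □

Every record therefore occurs. Since $\ell_{j+1}$ is arbitrary, no record certifies that a fixed fraction of the best model decrease has been reached.

### B. An Impossibility Theorem

Normalize a record by $\sum m_i=\sum\ell_i=1$, and let $\pi_i=m_0+\dots+m_{i-1}$. Define its *imbalance* by

$$\iota=\Big(\sum\nolimits_{i=1}^j\ell_i(1-2\pi_i)^2\Big)^{1/2}.\tag{8}$$

A step with small imbalance can nearly reflect the gradient without reducing it. A slight nonlinearity then closes the cycle. The next lemma makes this precise and is proved in the Appendix.

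**Lemma 2.** *For every $\chi>1$ there is $\iota_0=\iota_0(\chi,\gamma)>0$ with the following property. Fix a record of length $j$ with $\iota\le\iota_0$. Suppose that CG is stopped exactly at step $j$ whenever its first $j$ steps would produce this record.*

*Then there are $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $\epsilon\in(0,1)$, some $C^\infty$ function $f$ on $\mathbb R^{j+1}$ and some $\mu>0$ satisfy*

$$\mu I\preceq\nabla^2f(w)\preceq\kappa\mu I,\qquad\nabla^2f(v)\preceq\chi\nabla^2f(w)\qquad\text{for all }v,w,\tag{9}$$

*and Algorithm 1 with exact Hessians has $N(\epsilon)\ge c\kappa\log(1/\epsilon)$ from some starting point.*

**Theorem 1.** *Fix $\chi>1$ and a stationary criterion of residual type or of quadratic type. At least one of the following holds.*

1. *The criterion permits arbitrarily many CG steps on systems with condition number at most $68$.*
2. *There are $n$ and $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $\epsilon\in(0,1)$, some $C^\infty$ function on $\mathbb R^n$ satisfying (9) and some starting point give, with exact Hessians,*
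$$N(\epsilon)\ge c\,\kappa\log(1/\epsilon).$$

*Proof.* Apply Lemma 1 with $m=(1,1,2,4,8,\dots)$ and $\ell_i=2^{-i}$. With $z_i=2^{i/2}v_i$ we have

$$x^THx=\sum\nolimits_i(\sqrt2z_{i-1}-z_i)^2,\qquad\tfrac12\|z\|^2\le\|x\|^2\le\|z\|^2.$$

The sum lies between $(\sqrt2-1)^2\|z\|^2$ and $(\sqrt2+1)^2\|z\|^2$. The condition number is thus at most $2(\sqrt2+1)^4<68$ in every dimension.

Suppose that the first alternative fails. In a large enough dimension, the criterion then first stops at some step $j$ with $r_j\ne0$. This record has $m_j=m_0+\dots+m_{j-1}$, so $\pi_j=\frac12$ after normalization.

If the criterion is of residual type, keep $m$ and move $\ell$ toward $(0,\dots,0,1)$. If it is of quadratic type, keep $\ell$ and move $m$ toward $(\frac12,0,\dots,0,\frac12)$. In either case all decisions up to step $j$ are unchanged, while $\iota\to0$. Lemma 2 gives the second alternative. □

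Two natural repairs also fail.

- *Varying the forcing term.* For the residual ratio, take $m\propto(1,\dots,1,j)$ with $j\ge\eta^{-2}$, and concentrate $\ell$ on its last entry. Every $\eta_k\in[\eta,1)$ then stops CG at step $j$, and Lemma 2 applies. The sequence (6) is covered too, because multiplying $f$ by a large constant makes $\eta_k=c_1$ throughout the counted iterations.
- *Requiring both ratios in (5) to be at most a constant $\eta$.* Take $m\propto(t,1,t,1)$ and $\ell\propto(t,1,t)$ with $t$ small. The two tests first hold together at step 3, and $\iota^2\le2t$.

Theorem 1 does not cover forcing terms that are chosen from $\kappa$ or driven to zero by a schedule.

### C. An Example with the l2-Loss SVM

For the quadratic ratio, no nonlinearity is needed. The preconditioner in [1] is a fixed convex combination of $\operatorname{diag}(H_k)$ and $I$.

**Theorem 2.** *Let $\eta\in(0,1)$. Use the quadratic ratio with $\eta_k=\eta$, or with (6) and $c_1=\eta$. For every sufficiently large $\kappa$ and every $\epsilon\in(0,1)$, there is an l2-loss SVM with five instances and four features such that, from $w_1=0$,*

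$$N(\epsilon)\ge\frac{\eta\kappa}{20}\log\frac1\epsilon.$$

*On $\mathcal L$ its objective is a quadratic with condition number $\kappa$. The bound holds with or without the preconditioner of [1].*

*Proof.* Let $B=3/\eta$ and define $H_0$ on $\mathbb R^4$ by

$$x^TH_0x=(x_0-x_1)^2+(x_1-x_2)^2/B+(x_2-x_3)^2.$$

Take the quadratic with $H=H_0+\nu I$ and $r_0=e_0$, where $\nu=\|H_0\|/(\kappa-1)$. Since $\|H_0\|<8/3$, we have $\nu\le3/\kappa$ for large $\kappa$.

The first three CG iterates depend only on the leading $3\times3$ block of $H$. As $\nu\to0$, Lemma 1 shows that $s^3\to(B+2,B+1,1,0)$. The quadratic ratios tend to $1$, $2B/(B+1)>1$ and $3/(B+2)<\eta$. So CG stops at step 3 for large $\kappa$, and (3) accepts the unit step.

By orthogonality, $r_3=qe_3$ for a scalar $q$. Summing coordinates gives $q=1-\nu\mathbf 1^Ts^3$. Since $2B+4<10/\eta$, we obtain $0<\log(1/q)\le30/(\eta\kappa)$ for large $\kappa$.

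The matrix $H$ commutes with reversal of the coordinates. Each outer iteration is therefore a scaled mirror image of the previous one. It takes three CG steps and multiplies $F_k$ by $q^2$. This proves the bound for the quadratic.

To obtain an SVM, rotate the coordinates so that $H$ has a constant diagonal, which is possible for every symmetric matrix. The preconditioner is then a multiple of $I$ and has no effect. Scale $H$ so that $H\succ I$. Scale $r_0$ so that (6) equals $\eta$ whenever $\|g_k\|\ge\sqrt\epsilon\|g_1\|$.

Put $G=(H-I)^{1/2}$. For large $C$ the vector $G^{-1}r_0/\sqrt{2C}$ has norm below $\sqrt5$. It therefore equals $O^T\mathbf 1$ for some $5\times4$ matrix $O$ with orthonormal columns. Let the rows of $OG/\sqrt{2C}$ be $y_ix_i^T$. Wherever all margins $y_ix_i^Tw$ are below one, (1) equals

$$\tfrac12w^THw-r_0^Tw+5C.$$

The data tend to zero as $C\to\infty$. For large $C$ this identity thus holds on a neighborhood of the level set of the quadratic. By convexity, that level set is $\mathcal L$. □

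## V. A Criterion That Combines Residuals and Model Values

### A. The Criterion and Its Guarantees

We propose

$$ratio=\left(\frac{\sum_{i=0}^j\|r_i\|^{-2}\,(1-Q_i/Q_j)^2}{\sum_{i=0}^j\|r_i\|^{-2}}\right)^{1/2}.\tag{10}$$

It depends only on the record and can be computed from three running sums. Jensen's inequality gives $\sum\ell_i\pi_i\le ratio$ for a normalized record, and hence $\iota\ge1-2\,ratio$. A small ratio thus excludes the records used in Section IV-B.

Define

$$\rho_j^2=\Big(\sum_{i\le j}m_i\Big)^{-1},\qquad a_j=\frac{P_j}{\sum_{i<j}m_i(P_j-P_i)^2},$$

with $\rho_j=0$ if $r_j=0$. The test $ratio\le\eta$ becomes

$$\rho_j^2\le\eta^2a_jP_j.\tag{11}$$

If outer iteration $k$ stops at step $J_k$, we write $b_k=a_{J_k}$.

The variant with memory starts from $b_0=\infty$ and uses

$$\rho_j^2\le\eta^2\min\{a_j,b_{k-1}\}P_j,\qquad b_k=\min\{a_{J_k},b_{k-1}\}.\tag{12}$$

From now on let

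$$\theta=\frac{\gamma\delta}{2\chi^2},\qquad\alpha=\frac1{2+p}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. Use the stationary criterion (11) with a constant $0<\eta\le\frac\gamma3(\alpha\theta/4)^{1/(2\alpha)}$. Then*

$$N(\epsilon)\le\frac4{\eta\theta}\,\kappa^{1/(2+p)}\Big(\log\frac1\epsilon+p+3\Big).\tag{13}$$

In particular, $\eta=\gamma^2\delta/(48\chi^2)$ gives $O(\sqrt\kappa\log(1/\epsilon))$ steps on all functions satisfying (9) with a given $\chi$. This is the class on which Theorem 1 rules out both usual types of criteria.

**Theorem 4.** *Let Assumption 1 hold. Use (12) with a constant $0<\eta\le\gamma/3$ and any $b_0\in[\mu,\infty]$. Then (13) holds for every pair $(\kappa,p)$ satisfying Assumption 2. For arbitrary spectra, the number of iterations with $F_k>\epsilon F_1$ is at most*

$$1+\frac1\theta\log\frac{2\lambda_1(H_1)}{\mu\epsilon},$$

*and each of them satisfies*

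$$J_k\le\min_i\Big\{i+\frac12+\frac1{2\eta}\sqrt{\lambda_i(H_k)/\mu}\Big\}.$$

We first bound the cost of one outer iteration in terms of $b_k$. We then show that the iteration makes progress at a scale set by the same number.

### B. The Cost of One Outer Iteration

**Lemma 3.** *The following hold for every CG run and for both tests.*

*(a) We have $a_j=P_j/\|s^j\|^2$, and $a_j$ is nonincreasing in $j$.*

*(b) There is $\bar s\in\mathcal K_j$ with $\bar s^TH\bar s\le P_j$ and $\|g+H\bar s\|=\rho_j$.*

*(c) For $1\le i\le n$, we have $J_k\le i+\frac12+\frac1{2\eta}\sqrt{\lambda_i/b_k}$.*

*Proof.* (a) For $i<j$, the relation $r_j\perp s^i$ gives $r_i^Ts^j=P_j-P_i$. Expanding $s^j$ in the orthogonal residuals yields

$$\|s^j\|^2=\sum\nolimits_{i<j}m_i(P_j-P_i)^2.$$

Monotonicity follows because $(P-P_i)^2/P$ increases for $P\ge P_i$.

(b) If $r_j=0$, take $\bar s=s^j$. Otherwise take the convex combination $\bar s=\rho_j^2\sum_{i\le j}m_is^i$. Its residual $\rho_j^2\sum m_ir_i$ has norm $\rho_j$, and convexity gives $\bar s^TH\bar s\le P_j$.

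(c) Let $T$ be the compression of $H$ to $\mathcal K_j$, with eigenvalues $\tau_1\ge\dots\ge\tau_j$. Then $\tau_i\le\lambda_i$ by interlacing, and $P_j=g^TT^{-1}g$.

Let $\varphi$ be a polynomial of degree at most $j-1$ with $\varphi(0)=1$. The vector $\varphi(T)r_0=\varphi(H)r_0$ is an affine combination of $r_0,\dots,r_{j-1}$. By orthogonality and Cauchy–Schwarz, its norm is at least $\rho_{j-1}\ge\rho_j$. Therefore

$$\rho_j^2\le P_j\max_t\tau_t\varphi(\tau_t)^2.$$

For $i\le j$, put $h=2(j-i)+1$ and choose

$$\varphi(\lambda)=\frac{\sin h\psi}{h\sin\psi}\prod_{t<i}\Big(1-\frac\lambda{\tau_t}\Big),\qquad\lambda=\lambda_i\sin^2\psi.$$

The first factor is a polynomial of degree $j-i$ in $\lambda$ with value one at zero. The product vanishes at $\tau_1,\dots,\tau_{i-1}$ and lies in $[0,1]$ at the other $\tau_t$. Hence

$$\rho_j^2\le\frac{P_j\lambda_i}{(2(j-i)+1)^2}.\tag{14}$$

The claim is trivial if $J_k\le i$. Otherwise the test failed at $j=J_k-1\ge i$, so (a) gives $\rho_j^2>\eta^2b_kP_j$. Combining this with (14) proves the claim. □

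By (a), $a_j$ is a Rayleigh quotient of $H$, so $\mu\le b_k\le\lambda_1$.

Under Assumption 2, let $x=(\kappa\mu/b_k)^\alpha$. Since $b_k\le2\kappa\mu$, we have $x\ge2^{-1/2}$. Take $i=\lceil x\rceil$. If $i\le n$, then $\lambda_i/b_k\le1+x^2\le3x^2$ and (c) applies. If $i>n$, then $J_k\le n<i$. As $\eta<1/6$, both cases give

$$J_k\le x+\frac32+\frac{\sqrt3\,x}{2\eta}\le\frac2\eta\,\kappa^\alpha\Big(\frac\mu{b_k}\Big)^\alpha.\tag{15}$$

### C. The Progress of One Outer Iteration

A cheap iteration may barely change $F_k$. We therefore measure how much decrease remains available at each distance scale. For $\sigma>0$ let

$$\Psi_k(\sigma)=\max_d\Big\{f(w_k)-f(w_k+d)-\frac\sigma2\|d\|^2\Big\}.$$

Clearly $\Psi_k$ is nonincreasing and $\Psi_k\le F_k$. We also have

$$\sigma\Psi_k(\sigma)\text{ is nondecreasing},\qquad\Psi_k(\sigma)\ge F_k/2\ \text{ for }\sigma\le\mu/2.\tag{16}$$

For the first property, replace $d$ by $d/t$ with $t\ge1$. Convexity then gives $\Psi_k(t\sigma)\ge\Psi_k(\sigma)/t$. For the second, let $d$ lead to the minimizer of $f$ and use $F_k\ge\mu\|d\|^2/2$.

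Write $P=-g_k^Ts_k=s_k^TH_ks_k$. By Lemma 3, either test ensures that for some $\bar s$,

$$\|s_k\|^2\le P/b_k,\qquad\bar s^TH_k\bar s\le P,\qquad\|g_k+H_k\bar s\|^2\le\eta^2b_kP.\tag{17}$$

**Lemma 4.** *Let Assumption 1 and (17) hold with $\eta\le\gamma/3$. Put $\sigma^-=\eta^2b_k/\chi$ and $\sigma^+=\gamma^2b_k/(9\chi)$. Then*

$$\frac{\Psi_{k+1}(\sigma)}{\Psi_k(\sigma)}\le\begin{cases}1,&\sigma<\sigma^-,\\1-\theta,&\sigma^-\le\sigma\le\sigma^+,\\\sigma/\sigma^+,&\sigma>\sigma^+.\end{cases}$$

*Proof.* We first bound the step size. Since $\mathcal L$ is bounded, there is $\bar t>0$ with $f(w_k+\bar ts_k)=f(w_k)$. The upper bound in (4) gives $\bar t\ge2/\chi$. So (4) applies to all steps $t\le1/\chi$ and shows that they satisfy (3). Hence $\omega_k\ge\delta/\chi$.

The maximizer $d$ in $\Psi_k(\sigma)$ has $w_k+d\in\mathcal L$. Write $-g_k=H_k\bar s+\bar r$. The lower bound in (4), together with (17), gives

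$$\Psi_k(\sigma)\le\Big(\bar s^TH_kd-\frac{d^TH_kd}{2\chi}\Big)+\Big(\bar r^Td-\frac\sigma2\|d\|^2\Big)\le\frac P2\Big(\chi+\frac{\eta^2b_k}\sigma\Big).\tag{18}$$

Let $f_\sigma(w)=\min_v\{f(v)+\frac\sigma2\|v-w\|^2\}$ be the Moreau envelope, so that $\Psi_k(\sigma)=f(w_k)-f_\sigma(w_k)$. It is convex and differentiable with $\nabla f_\sigma(w_k)=-\sigma d$ [15, Theorem 2.26].

The function maximized in $\Psi_k(\sigma)$ is $\sigma$-strongly concave and vanishes at zero. Thus $\frac\sigma2\|d\|^2\le\Psi_k(\sigma)$. For $\sigma\le\sigma^+$, (18) now gives

$$\|\nabla f_\sigma(w_k)\|^2\le2\sigma\Psi_k(\sigma)\le\tfrac29\gamma^2b_kP.$$

With (17) this yields $\|\nabla f_\sigma(w_k)\|\,\|s_k\|\le\gamma P/2$. By (3) and the convexity of $f_\sigma$,

$$\Psi_{k+1}(\sigma)-\Psi_k(\sigma)\le-\gamma\omega_kP+\omega_k\|\nabla f_\sigma(w_k)\|\,\|s_k\|\le-\frac{\gamma\delta P}{2\chi}.$$

This proves the first case. If also $\sigma\ge\sigma^-$, then (18) gives $\Psi_k(\sigma)\le\chi P$, which proves the second. For $\sigma>\sigma^+$, monotonicity and (16) give

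$$\Psi_{k+1}(\sigma)\le\Psi_{k+1}(\sigma^+)\le\Psi_k(\sigma^+)\le\frac\sigma{\sigma^+}\Psi_k(\sigma).\qquad\square$$

### D. The Total Cost

Fix any $K$ with $F_K>\epsilon F_1$. For both criteria we prove

$$\sum_{k=1}^K\Big(\frac\mu{b_k}\Big)^\alpha\le1+\frac2\theta\Big(\log\frac2\epsilon+\frac1\alpha\Big).\tag{19}$$

Since $\theta<1/4$ and $1/\alpha=2+p$, the bounds (15) and (19) imply (13).

*Proof of Theorem 3.* An iteration gains on $[\sigma^-,\sigma^+]$ and may lose above $\sigma^+$. We weight the scales so that the net gain is proportional to the cost bound (15). Let $\sigma_0=\eta^2\mu/\chi$ and define

$$V_k=\int_{\sigma_0}^\infty\log\Psi_k(\sigma)\,\frac{\alpha\sigma_0^\alpha}{\sigma^{1+\alpha}}\,d\sigma.$$

The weight is a probability density. For $\sigma'\ge\sigma_0$, the interval $[\sigma',\infty)$ has mass $(\sigma_0/\sigma')^\alpha$. The weighted integral of $\log(\sigma/\sigma')$ over that interval is $(\sigma_0/\sigma')^\alpha/\alpha$. Thus (16) gives, for $k\le K$,

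$$\log(F_k/2)-1/\alpha\le V_k\le\log F_k.\tag{20}$$

Put $t_k=(\mu/b_k)^\alpha$ and $y=(3\eta/\gamma)^{2\alpha}$. The choice of $\eta$ means that $y\le\alpha\theta/4$. The intervals $[\sigma^-,\infty)$ and $[\sigma^+,\infty)$ have masses $t_k$ and $t_ky$. For $k<K$, Lemma 4 therefore yields

$$V_k-V_{k+1}\ge\theta t_k(1-y)-\frac{t_ky}\alpha\ge\frac\theta2t_k.$$

Summing over $k<K$, applying (20) and adding $t_K\le1$ gives (19). □

*Proof of Theorem 4.* Let $c=\gamma^2/(9\chi)$ and $U_k=b_k\Psi_k(cb_k)$. Since $b_{k+1}\le b_k$, (16) and Lemma 4 give

$$U_{k+1}\le b_k\Psi_{k+1}(cb_k)\le(1-\theta)U_k.$$

Moreover $U_k\le b_kF_1$ and $U_K\ge\mu\Psi_K(c\mu)>\mu\epsilon F_1/2$. Hence

$$\frac\mu{b_k}\le\min\Big\{1,\ \frac2\epsilon e^{-\theta(K-k)}\Big\},\qquad k\le K.\tag{21}$$

Taking $k=1$ and using $b_1\le\lambda_1(H_1)$ bounds $K$ as claimed. Raising (21) to the power $\alpha$ and comparing the sum with an integral gives

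$$\sum_{k=1}^K\Big(\frac\mu{b_k}\Big)^\alpha\le1+\frac1\theta\Big(\log\frac2\epsilon+\frac1\alpha\Big),$$

which implies (19). The bound on $J_k$ follows from Lemma 3(c) and $b_k\ge\mu$. □

### E. Sharpness

No criterion can improve the exponent in (13). Take the quadratic of Lemma 1 in dimension $n$ with all $m_i=\ell_i=1$. Its eigenvalues lie in $[n^{-2},4]$. Both assumptions therefore hold with $\chi=1$, $\mu=n^{-2}$ and $\kappa=4n^{2+p}$.

After $N\le n$ CG steps in total, the iterate lies in $w_1+\mathcal K_N$, where the Krylov space is generated by $g_1$. By Lemma 1 its gap is at least $(1-N/n)F_1$. Every criterion thus has

$$N(\tfrac12)\ge\frac n2=\frac12\Big(\frac\kappa4\Big)^{1/(2+p)}.$$

For $p=0$, the full order $\sqrt\kappa\log(1/\epsilon)$ is necessary in high dimension, even for randomized methods that use matrix-vector products [16].

## VI. Linear Classification and Preconditioning

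### A. The Two Losses

For (1), we have $H_k=I+CX^TD_kX$, where $D_k$ is diagonal with entries in $[0,2]$. Taking traces gives $\lambda_i(H_k)\le1+2C\|X\|_F^2/i$. Assumption 2 therefore holds with $\mu=1$, $p=1$ and $\kappa=\max\{1,2C\|X\|_F^2\}$.

Let the diagonal matrices $D^-$ and $D^+$ contain the infimum and supremum over $\mathcal L$ of each instance's generalized second derivative. Put $H^\pm=I+CX^TD^\pm X$. Every generalized Hessian on $\mathcal L$ lies between $H^-$ and $H^+$. So (4) holds for any $\chi$ with $H^+\preceq\chi H^-$, and Theorem 4 gives the following.

**Corollary 1.** *For either loss in (1), and with $\chi$ as above, Algorithm 1 with (12) and $\eta=\gamma/3$ satisfies*

$$N(\epsilon)=O\big(\chi^2(1+C\|X\|_F^2)^{1/3}\log(1/\epsilon)\big).$$

*The hidden constant depends only on $\gamma$ and $\delta$.*

Far from the solution $\chi$ can be large. However, Theorem 4 allows any $b_0\ge\mu$, so it applies afresh from every iterate.

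For the logistic loss, $|\xi'''|\le\xi''$ allows $\chi=\exp(R\operatorname{diam}\mathcal L)$, where $R=\max_i\|x_i\|$. Since $\operatorname{diam}\mathcal L\le2\sqrt{2F_1}$, we may take $\chi=2$ once the gap is at most $1/(17R^2)$. This threshold does not depend on $C$ or $l$.

In (1) the bound $H_k\succeq I$ is known, so one could simply set $b_0=1$. Then (12) tests the error bound of [8]. With $b_0=\infty$, the test never stops later on the same system, and it adapts to a larger unknown $\mu$. On the SVM of Theorem 2, where $\chi=1$ and $n=4$, it uses $O(\log(\kappa/\epsilon))$ steps.

### B. The Preconditioned Case

With preconditioners $M_k$, replace $\|r_i\|^2$ by $r_i^TM_k^{-1}r_i$, which preconditioned CG already computes. Suppose that $M_k\preceq\chi M_{k'}$ for all $k,k'$. The preconditioner of [1] has this property with the $\chi$ of Section VI-A.

In Assumptions 1 and 2, measure strong convexity in the $M_1$-norm, require $H_k\succeq\mu M_k$, and use the eigenvalues of $M_k^{-1}H_k$. Then (13) remains valid for both criteria, provided that $\chi\eta$ satisfies the stated upper bound on $\eta$.

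To see this, apply Lemma 3 to the preconditioned system, so that (15) is unchanged. In coordinates with $M_1=I$, the inequalities (17) hold with $(b_k,\eta)$ replaced by $(b_k/\chi,\chi\eta)$. Repeating the proof of (19) with these values and with $\mu/\chi$ in place of $\mu$ leaves the ratios $\mu/b_k$ unchanged.

## VII. Conclusions

We studied what a stationary truncation criterion must observe on strongly convex functions with stable Hessians. Residual norms alone cannot preserve the $\sqrt\kappa$ speed of CG, and neither can model values alone. The ratio (10) combines them and does preserve it. Storing one number makes the criterion independent of all problem parameters and lets it adapt to the spectrum.

These are worst-case results in exact arithmetic, and the constants are not optimized. They are consistent with the good behavior of the quadratic criterion on the data sets of [1]. We report no experiments, so the best forcing term for (10) in practice remains to be determined.

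## Appendix A: Proof of Lemma 2

Normalize the record by $\sum m_i=\sum\ell_i=1$. Apply Lemma 1 with $\ell_{j+1}=1/\nu$, where $\nu\in(0,\frac12)$ will be small. Let $s=s^j$, so that $r_0^Ts=s^THs=1$.

*Step 1: separating the slow direction.* Let $H_0$ be the matrix of the first $j$ terms in (7). Its null space is spanned by the unit vector $u=(\sqrt{m_i})_{i=0}^j$. Put $A_0=H_0+\nu uu^T$.

Since $u^Tx=\sum m_iv_i$ is an average of the $v_i$, Cauchy–Schwarz gives

$$|v_j-u^Tx|\le\sum\nolimits_{i=1}^j|v_{i-1}-v_i|\le(x^TH_0x)^{1/2}.$$

Now $x^THx=x^TH_0x+\nu v_j^2$, so the triangle inequality gives $\big|\|x\|_H-\|x\|_{A_0}\big|\le\sqrt\nu\|x\|_{A_0}$. Hence

$$|x^T(H-A_0)x|\le3\sqrt\nu\,x^TA_0x.\tag{22}$$

*Step 2: closing the cycle.* Since $u^Tr_0=1$, we can write $r_0=u+r_\perp$ with $r_\perp\perp u$. Let $y=H_0s$. For every $x$,

$$r_\perp^Tx=\sum_{i=1}^j(1-\pi_i)(v_{i-1}-v_i),\qquad y^Tx=\sum_{i=1}^j(v_{i-1}-v_i).$$

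In particular $y^Ts=s^TH_0s=1$. Lemma 1 also gives $0<u^Ts<1$. Set

$$q=1-\nu u^Ts\in(1-\nu,1),\qquad z=(1+q)r_\perp-y.$$

The coefficient of $v_{i-1}-v_i$ in $z^Tx$ is $(1-2\pi_i)-(1-q)(1-\pi_i)$. By (8) and Cauchy–Schwarz,

$$|z^Tx|\le(\iota+\nu)(x^TH_0x)^{1/2},\qquad|y^Tx|\le(x^TH_0x)^{1/2}.$$

Define

$$A=A_0+zy^T+yz^T-(z^Ts)yy^T.$$

Then $|x^T(A-A_0)x|\le3(\iota+\nu)x^TA_0x$. If $\zeta:=6(\iota+\nu+\sqrt\nu)<1$, it follows that $A_0/2\preceq A\preceq2A_0$. With (22) we obtain

$$|x^T(H-A)x|\le\zeta\,x^TAx.\tag{23}$$

Both $y$ and $z$ are orthogonal to $u$, so $Au=\nu u$. Thus $A$ commutes with the orthogonal matrix $S=2uu^T-I$. Moreover $As=(1+q)r_\perp+(1-q)u$, which gives

$$r_0-As=qSr_0.\tag{24}$$

Let $f_0(w)=\frac12w^TAw$, and define

$$w_k=-(qS)^{k-1}A^{-1}r_0,\qquad H_k=S^{k-1}HS^{k-1}.$$

Each $H_k$ satisfies (23). CG applied to $H_k$ and $\nabla f_0(w_k)$ produces the given record and returns $(qS)^{k-1}s$. By (24) this vector is $w_{k+1}-w_k$. Also $f_0(w_k)=q^{2(k-1)}f_0(w_1)$, so the $w_k$ are distinct and nonzero.

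*Step 3: making $H_k$ the exact Hessian.* Let $K=\lceil\log(1/\epsilon)/(4\nu)\rceil$. Fix a smooth function $h$ equal to one near zero and to zero on $[1,\infty)$. Set

$$f(w)=f_0(w)+\frac12\sum_{k=1}^Kh\Big(\frac{\|w-w_k\|_A^2}{t^2}\Big)(w-w_k)^T(H_k-A)(w-w_k).$$

Choose $t>0$ so small that the supports of the summands are disjoint and contain neither $0$ nor $w_{K+1}$. Then $f$ and $f_0$ have the same values and gradients at $0,w_1,\dots,w_{K+1}$, and $\nabla^2f(w_k)=H_k$ for $k\le K$.

Differentiating in the variables $A^{1/2}(w-w_k)/t$ and using (23) gives

$$(1-c_0\zeta)A\preceq\nabla^2f(w)\preceq(1+c_0\zeta)A\qquad\text{for all }w,$$

where $c_0\ge1$ depends only on $h$. Choose $\iota_0$ and an upper bound on $\nu$ so that

$$c_0\zeta\le\frac12,\qquad\frac{1+c_0\zeta}{1-c_0\zeta}\le\chi,\qquad\frac1{2(1-\zeta)}\le1-\gamma.$$

This is possible because $\chi>1$ and $\gamma<\frac12$. The second part of (9) follows, and $f$ is strongly convex with minimum $f(0)=0$. Further,

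$$f(w_2)-f(w_1)=-1+\tfrac12s^TAs\le-1+\frac1{2(1-\zeta)}\le-\gamma.$$

So (3) accepts the unit step. By symmetry and scaling it does so for every $k\le K$, and Algorithm 1 generates $w_1,\dots,w_{K+1}$.

*Step 4: counting.* For small $\nu$, the smallest eigenvalue of $A$ is $\nu$ and $\|A\|\le2\|H_0\|$. All Hessians of $f$ then have their eigenvalues in $[\nu/2,\,3\|H_0\|]$. Given a large $\kappa$, take $\nu=6\|H_0\|/\kappa$. The first part of (9) holds with $\mu=\nu/2$.

Since $q\ge1-\nu\ge e^{-2\nu}$, we have $F_k>\epsilon F_1$ for all $k\le K$. Therefore

$$N(\epsilon)\ge K\ge\frac{\kappa}{24\|H_0\|}\log\frac1\epsilon,$$

and $H_0$ depends only on the record. □

## References

[1] L. Galli and C.-J. Lin, "A study on truncated Newton methods for linear classification," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 33, 2022.

[2] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, "Inexact Newton methods," *SIAM Journal on Numerical Analysis*, vol. 19, pp. 400–408, 1982.

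[3] S. G. Nash and A. Sofer, "Assessing a search direction within a truncated-Newton method," *Operations Research Letters*, vol. 9, pp. 219–221, 1990.

[4] Y. Zhang and L. Xiao, "DiSCO: Distributed optimization for self-concordant empirical loss," in *Proceedings of the International Conference on Machine Learning*, 2015.

[5] F. Roosta-Khorasani and M. W. Mahoney, "Sub-sampled Newton methods," *Mathematical Programming*, vol. 174, pp. 293–326, 2019.

[6] A. Lim and F. Roosta, "Faithful-Newton framework: Bridging inner and outer solvers for enhanced optimization," arXiv:2506.13154, 2025.

[7] S. P. Karimireddy, S. U. Stich, and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients," arXiv:1806.00413, 2018.

[8] G. Meurant and P. Tichý, "Approximating the extreme Ritz values and upper bounds for the A-norm of the error in CG," *Numerical Algorithms*, vol. 82, pp. 937–968, 2019.

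[9] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

[10] G. Meurant, "On prescribing the convergence behavior of the conjugate gradient algorithm," *Numerical Algorithms*, vol. 84, pp. 1353–1380, 2020.

[11] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics*, vol. 11, pp. 1–16, 1959.

[12] G. E. Forsythe, "On the asymptotic directions of the s-dimensional optimum gradient method," *Numerische Mathematik*, vol. 11, pp. 57–76, 1968.

[13] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numerische Mathematik*, vol. 48, pp. 499–523, 1986.

[14] Y. Nesterov, "Gradient methods for minimizing composite functions," *Mathematical Programming*, vol. 140, pp. 125–161, 2013.

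[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[16] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.
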